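# Optimal Module-wise Learning Rates for Noisy Quadratics by Even–Odd Gradient Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The backbone and heads of a dense predictor benefit from different learning rates in large-batch training. AGVM sets these rates from the cosine between two halves of a mini-batch, but it is not known whether any rule of this kind finds the best rates. We give one that does, for convex quadratic losses with arbitrary coupling between modules and a fixed noise covariance. It splits the *steps* of a run into even and odd, instead of splitting the samples.

Firstly, for SGD with or without heavy-ball momentum, the geometrically discounted training loss is convex in the constant module-wise rates throughout the stable region. Its derivative in each rate is a fixed negative multiple of the expected inner product between that module's even and odd gradient sums. Positive stable rates are therefore globally optimal exactly when all even–odd cosines equal zero.

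Secondly, without momentum and under independence and fourth-moment conditions, this statistic tunes $h$ rates in $\tilde O(h/\epsilon^2)$ runs without knowing the stable region. The loss is optimal up to a factor $1+\epsilon$ plus an $O(\epsilon)$ fraction of the noise floor. For a randomly drifting optimum and a known safe set of rates, the statistic gives $\tilde O(\sqrt T)$ regret in a single run.

Thirdly, the form of the horizon matters. Without momentum, only mixtures of geometric horizons make tuning convex on every instance, and minimizing the loss after exactly $T\ge2$ steps is NP-hard even approximately.

## 1 Introduction

Large batches shorten training only if the learning rate can make use of them. This is delicate in detection and segmentation, where a backbone, a feature pyramid and several heads receive gradients of very different quality. Xue et al. [1] measure this quality by the cosine between two half-batch gradients. Their Adaptive Gradient Variance Modulator (AGVM) rescales each module's rate to align the resulting variances, and trains detectors with batches of up to 10k images. Their analysis addresses whether rescaling preserves the usual convergence rate. It leaves open the question behind the method:

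*Can aligning one cheap gradient statistic across modules identify the best module-wise learning rates?*

There are two obstacles, even for quadratics. The loss after many steps is a high-degree polynomial in the rates, and the modules interact, so a local balance condition need not imply global optimality. Also, statistics that look one step ahead favor rates that are far too small for a long run [5]. Differentiating through the run removes this bias, but needs Hessian-vector products together with either a stored trajectory or one extra trajectory per module [8, 9].

We remove both obstacles in the noisy quadratic model, a standard model of batch-size effects [4]. We do not assume that the Hessian and the noise covariance commute, or that either respects the modules. Our criterion is the expected loss at a geometrically distributed stopping time, whose mean can be arbitrarily large.

We make three **contributions**. **Firstly**, we prove that this criterion is convex in the rates on the stable region, and that two running gradient sums give an unbiased estimate of its whole gradient (Theorem 1). Alignment thus becomes necessary and sufficient for optimality. **Secondly**, for SGD without momentum and under independence and moment conditions, we obtain two algorithms. One uses a number of runs nearly linear in the number of modules and only polylogarithmic in the horizon (Theorem 3). The other tracks a drifting optimum in a single run, given a safe set of rates (Theorem 4). **Thirdly**, again without momentum, we determine exactly which horizons give convexity, and show that a deterministic horizon makes tuning NP-hard (Theorem 5).

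## 2 Preliminary and Notation

Split the parameters into modules $w=(w^{(1)},\dots,w^{(h)})$. One parameter per module is allowed. After subtracting its minimum, a convex quadratic that is bounded below has the form
$$L(w)=\tfrac12\|F(w-w^*)\|^2,\qquad F=[F_1,\dots,F_h],\qquad H=F^\top F.$$
Write $x_t=F(w_t-w^*)$ for the residual and $g_t=F^\top(x_t+\nu_t)$ for the stochastic gradient. With rates $\eta\in\mathbb R^h_{\ge0}$ and momentum $\beta\in[0,1)$, SGD performs
$$w^{(i)}_{t+1}=w^{(i)}_t-\eta_i g^{(i)}_t+\beta\,(w^{(i)}_t-w^{(i)}_{t-1}),\qquad w_{-1}=w_0.\tag{1}$$
Put $A_i=F_iF_i^\top$ and $A(\eta)=\sum_i\eta_iA_i$. The letters $c,C$ denote absolute positive constants.

**Gradient Noise.** Unless stated otherwise, $\mathbb E\|x_0\|^2<\infty$, the noise $\nu_t$ has mean zero given the past, and $\mathbb E\nu_t\nu_t^\top=N$. Neither $N$ nor the law of $x_0$ depends on $\eta$. The gradient covariance $\Sigma=F^\top NF$ can be any covariance supported on the range of $H$. In particular, modules may have different effective batch sizes.

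**Training Loss.** Fix $\rho\in(0,1)$, let $\tau=1/(1-\rho^2)$, and define
$$R_T(\eta)=\sum_{t=0}^{T-1}\rho^{2t}\,\mathbb E L(w_t),\qquad R=R_\infty.$$
Then $R/\tau$ is the expected loss after an independent geometric number of steps with mean $\tau-1$. We optimize over the convex set
$$\mathcal S=\Big\{\eta\ge0:\ A(\eta)\prec\frac{(1+\rho)(1+\beta\rho)}{\rho}\,I\Big\}.$$
The threshold exceeds the stability limit $2(1+\beta)$ of (1), so $\mathcal S$ contains every stable choice of rates.

**Same-step Cosine.** Following SimiGrad [2], AGVM averages the odd and the even samples of one mini-batch into gradients $G_1,G_2$. It computes $\Phi^{(i)}=1-\cos(G_1^{(i)},G_2^{(i)})$ and, up to smoothing and clipping, makes $\eta_i^2\Phi^{(i)}$ equal across modules.

## 3 Our Approach

**Even–Odd Cosine.** During a run of $T$ steps, accumulate
$$G_{\rm e}=\sum_{t<T,\ t\text{ even}}\rho^tg_t,\qquad G_{\rm o}=\sum_{t<T,\ t\text{ odd}}\rho^tg_t,\qquad\text{and set}\qquad Z_T^{(i)}=\mathbb E\langle G_{\rm e}^{(i)},G_{\rm o}^{(i)}\rangle.$$
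The sum $G_{\rm e}+G_{\rm o}$ amplifies persistent gradients, which call for a larger rate. The difference $G_{\rm e}-G_{\rm o}$ amplifies oscillation, which calls for a smaller one. The inner product compares the two. With $T=\infty$ and $0/0=0$, define the *even–odd cosine*
$$c^{(i)}=Z^{(i)}_\infty\Big/\sqrt{\mathbb E\|G_{\rm e}^{(i)}\|^2\ \mathbb E\|G_{\rm o}^{(i)}\|^2}.$$
We call $\eta$ **aligned** if $c^{(i)}=0$ whenever $\eta_i>0$, and $c^{(i)}\le0$ whenever $\eta_i=0$.

**Theorem 1 (Alignment is optimality).** *In the setting of Section 2, let $q=1-\beta\rho^2$.*

*(a) $R$ is finite and convex on $\mathcal S$.*

*(b) For $\eta\in\mathcal S$, the sums $G_{\rm e},G_{\rm o}$ converge in $L^2$ as $T\to\infty$, and*
$$\frac{\partial R}{\partial\eta_i}=-\frac\rho q\,Z^{(i)}_\infty.\tag{2}$$
*Hence $\eta\in\mathcal S$ minimizes $R$ over $\mathcal S$ if and only if it is aligned.*

*(c) Run any $\eta\ge0$, stable or not, for any finite number $T$ of steps. Then for every $\eta'\in\mathcal S$,*
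$$R_T(\eta)\le R(\eta')+\frac\rho q\sum_{i=1}^h(\eta_i'-\eta_i)\,Z_T^{(i)}.\tag{3}$$

By (2), each module reads its long-horizon derivative from its own gradients, although it interacts with all the others. Inequality (3) compares one finite run with the entire trajectory that any other admissible rates would have produced. It needs no mixing and has no error term. The proof is in Appendix A.1.

**Discussion on Sampled Mini-batches.** In least squares, the noise covariance depends on $w$. Let a sample be a matrix $X$, with one row per pixel or proposal, and labels $Y=Xw^*+\varepsilon$. The rows may be dependent. The sample loss is $\frac12\|Xw-Y\|^2$, so $H=\mathbb EX^\top X$. Assume that gradients have finite second moments and that
$$\mathbb E[\varepsilon\mid X]=0,\qquad \operatorname{Cov}(\varepsilon\mid X)\succeq\varsigma^2I,\qquad \operatorname{Cov}(X^\top Xv)\preceq\kappa_X\,(v^\top Hv)\,H\quad\text{for all }v.$$

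**Corollary 2.** *Run (1) on fresh mini-batches of any fixed size from this model. If $\eta\in\mathcal S$ has finite loss and is aligned, then*
$$R(\eta)\le\frac{R(\eta')}{1-2\kappa_XR(\eta')/(\tau\varsigma^2)}$$
*for every $\eta'\in\mathcal S$ for which the denominator is positive.*

So alignment remains nearly optimal whenever the best attainable excess risk $R/\tau$ is small compared with $\varsigma^2/\kappa_X$. See Appendix A.2.

**Tuning without Knowing the Stable Region.** Because (3) holds for unstable runs, every run supplies a cutting plane.

> **Algorithm 1.** Given $\bar\eta$, $T$ and $\epsilon$, put $\theta=(1+c\epsilon)^{1/8}$ and start from $\mathcal K=[0,\bar\eta]^h$. Repeat for $K$ rounds, or until $\mathcal K$ is empty:
>
> 1. Let $\eta$ be the centroid of $\mathcal K$. Make $m$ independent runs of $T$ steps with rates $\eta$.
> 2. Use median-of-means to estimate $R_T(\eta)$ and each $S_i^\pm=\mathbb E\|G_{\rm e}^{(i)}\pm G_{\rm o}^{(i)}\|^2$.
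> 3. Keep the points $\eta'\in\mathcal K$ with $\langle\eta'-\eta,\ \hat S^+-\theta^6\hat S^-\rangle>0$.
>
> Return the tested point $\hat\eta$ with the smallest estimated loss.

Loss values are used only in the final selection, where it suffices to observe $L$ up to an additive constant.

**Theorem 3.** *Let $\beta=0$, $L_0=\mathbb EL(w_0)>0$ and $\epsilon,\delta\in(0,\frac12)$. Suppose that $x_0,\nu_0,\nu_1,\dots$ are independent, and that each of these vectors $\xi$ satisfies $\mathbb E\langle v,\xi\rangle^4\le\kappa(\mathbb E\langle v,\xi\rangle^2)^2$ for all $v$. Take*
$$\Lambda\ge1+\bar\eta\Big(\|H\|+\frac{\operatorname{tr}\Sigma}{L_0}\Big),\qquad K=\Big\lceil Ch\log\frac{\tau\Lambda}{\epsilon}\Big\rceil,\qquad m=\Big\lceil\frac{C\kappa}{\epsilon^2}\log\frac{hK}\delta\Big\rceil.$$
*With probability at least $1-\delta$, for all $\eta\in\mathcal S\cap[0,\bar\eta]^h$,*
$$R_T(\hat\eta)\le(1+\epsilon)R(\eta)+\epsilon\,\tau\operatorname{tr}(A(\eta)N).$$
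*Without noise and with deterministic $x_0$, one run per round suffices.*

The number of runs has no explicit dependence on the dimension and none on the smallest curvature. For $A\prec2I$, the steady-state noise floor is $\frac12\operatorname{tr}[A(2I-A)^{-1}N]\ge\frac14\operatorname{tr}(AN)$. The additive term is therefore at most $4\epsilon$ times the competitor's floor, accumulated over the horizon. We count training runs, not the arithmetic for centroids. See Appendix A.3.

**Modulation within a Single Run.** Now let $\beta=0$ and let the optimum follow a random walk, as in the tracking problems of [7]:
$$x_{t+1}=x_t-A(\eta)(x_t+\nu_t)+\zeta_t.$$
Here $(\nu_t)$ and $(\zeta_t)$ are centered i.i.d. sequences, independent of each other and of $x_0$. Assume that $\mathbb E\|\cdot\|^4\le B^2$ for each of $x_0,\nu_t,\zeta_t$. Assume also a known compact convex set $\mathcal K$ of rates on which $\|I-A(\eta)\|\le1-1/\tau_0$, with $\bar\eta_i=\max_{\eta\in\mathcal K}\eta_i>0$. Write $\mathcal R(\eta)$ for the steady-state loss of fixed rates $\eta$.

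> **Algorithm 2.** Put $n=\lceil\tau_0\log T\rceil$, $K=\lceil T/(2n)\rceil$ and $\alpha=1/(n^2\tau_0^2B\sqrt K)$. Write $\eta_i=\bar\eta_i\mu_i$ and start anywhere in $\mathcal K$. Train without restarts, in epochs of $2n$ steps. In each epoch:
>
> 1. Let $\hat Z_j^{(i)}$ be the inner product of module $i$'s undiscounted even and odd gradient sums over the first $j$ steps.
> 2. Set $d_i=\bar\eta_i(\hat Z^{(i)}_{2n}-\hat Z^{(i)}_n)$.
> 3. Replace $\mu$ by the Euclidean projection of $\mu+\alpha d$ onto the feasible multipliers.

**Theorem 4.** *Under these assumptions, for $T\ge3$,*
$$\sum_{t<T}\tfrac12\mathbb E\|x_t\|^2\le T\min_{\eta\in\mathcal K}\mathcal R(\eta)+C\,hB\tau_0^4\sqrt T\log^2T.$$

The benchmark is the loss that the best fixed rates achieve on their own trajectory. See Appendix A.4.

**Comparisons with Existing Works.** Table 1 lists the available signals. To our knowledge, (2) is the first unbiased long-horizon derivative for many coupled learning rates that uses only the gradients of the run itself.

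*Table 1: Signals for choosing $h$ learning rates.*

| Method | Objective | Extra work | Losses covered |
|---|---|---|---|
| AGVM [1] | none specified | half-batch gradients | general, heuristic |
| Hypergradient descent [6] | one step | one stored gradient | smooth |
| Reverse mode [8] | long horizon | backward pass through the run | smooth |
| Forward mode [9] | long horizon | $h$ Hessian-vector products per step | smooth |
| Even–odd (ours) | long horizon, convex | two running sums | quadratic |

## 4 Ablation Study

We vary the horizon and the statistic in turn. Both results take $\beta=0$.

**Changing the Horizon.** Convexity is special to geometric stopping.

**Theorem 5.** *(a) Let $(p_t)_{t\ge1}$ be a probability distribution. The function $\sum_tp_t\,\mathbb EL(w_t)$ is convex on $\{\eta\ge0:A(\eta)\prec2I\}$ for every instance if and only if $p_t=\int_{[0,1)}s^{t-1}\,d\pi(s)$ for a finite positive measure $\pi$.*

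*(b) For every fixed $T\ge2$, it is NP-hard to approximate $\inf_{\eta\ge0}L(w_T)$ within a factor $2^h$, even without noise.*

**Splitting Samples instead of Steps.** We next identify what the same-step cosine measures at steady state. Suppose that $N=sI$ with $s>0$, so that $\Sigma\propto H$, and that the two half-batches carry independent noises of covariance $2N$. Use the ratio of steady-state moments $\Phi^{(i)}=1-\mathbb E\langle G^{(i)}_1,G^{(i)}_2\rangle/\mathbb E\|G_1^{(i)}\|^2$.

**Proposition 6.** *If $0\prec A(\eta)\prec2I$ and $A_i\ne0$, then*
$$\frac1{\Phi^{(i)}}=\frac12-\frac1{\operatorname{tr}A_i}\,\frac{\partial}{\partial\eta_i}\log\det(2I-A(\eta)).\tag{4}$$
*For every $\tau$, there is a two-module instance on which all such rates with $\eta_1^2\Phi^{(1)}=\eta_2^2\Phi^{(2)}$ satisfy $R(\eta)\ge\frac\tau3\inf_{\mathcal S}R$.*

In this regime, the same-step cosine measures proximity to instability. It is independent of the batch size, the horizon and the initial error. This statement concerns the steady state, not AGVM's transient behavior on networks. The proofs are in Appendices A.5 and A.6.

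## 5 Related Work

**Large-batch Optimization.** LAMB [3] rescales layers by weight and update norms. AGVM [1] and MoLS [18] use module-wise noise statistics. Pang et al. [19] analyze layer-wise rates over the first two steps of linear networks. We take the module-wise cosine between two gradient groups from [1, 2]. Carmon and Hinder [15] certify a single step size by comparing displacement with accumulated squared gradients. Their certificate covers general convex losses and matches worst-case bounds, whereas ours characterizes the exact optimum of each quadratic instance.

**Learning-rate Tuning.** Hypergradient descent [6] uses the product of consecutive gradients, which is our statistic with $T=2$. IDBD [7] and MetaOptimize [10] approximate long-horizon derivatives, the latter for a discounted loss. Wang et al. [11] prove convergence of meta-gradient descent for one step size on quadratics. Multidimensional backtracking [12] and online scaling [13] find preconditioners for deterministic problems through one-step progress.

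The closest guarantee on whole trajectories is due to Chen and Hazan [14]. They handle the nonconvexity of tuning by relaxing to a larger class of matrix-valued controllers, and they allow adversarial sequences of problems. In our stochastic setting no relaxation is needed, and the learned algorithm remains SGD with $h$ rates.

**Convexity for Symmetric Systems.** Xiao, Boyd and Kim [16] prove that the steady-state error of symmetric consensus is convex, by splitting $(I-M^2)^{-1}$ into two resolvents. Our proof uses that idea. We add noise that passes through the preconditioner, momentum, the identification of the two resolvents with observable gradient sums, and the finite-run inequality (3). The log-determinant in (4) also appears in [17], as an implicit regularizer of the weights.

## 6 Conclusion

For noisy quadratics and a geometric horizon, module-wise alignment is an exact optimality principle once the two gradient groups are the even and the odd steps. Tuning is then a convex problem, and an ordinary training run supplies an unbiased gradient.

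**Limitation.** The results concern quadratic losses and compare with constant rates. They do not cover nonlinear networks, schedules or AdamW. Both algorithms are analyzed without momentum. Algorithm 2 needs a known safe set, and its dependence on $\tau_0$ is not optimized. We report no experiments.

## A Appendix

### A.1 Proof of Theorem 1

Steps 1–4 use only that $(\nu_t)$ are square-integrable martingale differences. Fix a run with rates $\eta$ and length $T$. Sums over $z$ range over $\{\rho,-\rho\}$. Define
$$k_z=(1-z)(1-\beta z),\qquad D_z(\eta)=k_zI+zA(\eta),$$
$$y_z=\sum_{t<T}z^t(x_t+\nu_t),\qquad \bar\nu_z=\sum_{t<T}z^t\nu_t,\qquad u_z=(1-\beta z)x_0+k_z\bar\nu_z.$$
Both matrices $D_z$ are positive definite on $\mathcal S$. Since $F^\top y_{\pm\rho}=G_{\rm e}\pm G_{\rm o}$,
$$\sum_z z\,\mathbb E\,y_z^\top A_iy_z=4\rho\,Z_T^{(i)}.\tag{5}$$

**Step 1: the sums solve linear systems.** By (1),
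$$x_{t+1}-(1+\beta)x_t+\beta x_{t-1}=-A(\eta)(x_t+\nu_t).$$
Multiply by $z^{t+1}$ and sum over $t<T$, using $x_{-1}=x_0$. This gives
$$D_z(\eta)\,y_z=u_z-r_z,\qquad r_z=z^T(x_T-\beta zx_{T-1}).\tag{6}$$

**Step 2: a value function.** When both matrices $D_z=D_z(\eta)$ are invertible, put
$$V_\eta(x,x')=\frac1{4q}\sum_z(x-\beta zx')^\top D_z^{-1}(x-\beta zx').$$
Let $x^+=((1+\beta)I-A)x-\beta x'$ be the noiseless successor. Then
$$x-\beta zx'=D_zx+z(x^+-\beta zx).$$
Substitute this into $V_\eta$. Terms odd in $z$ cancel, so
$$\sum_z\big[x^\top D_zx+2z\,x^\top(x^+-\beta zx)\big]=2q\|x\|^2.$$
Hence $V_\eta(x,x')=\frac12\|x\|^2+\rho^2V_\eta(x^+,x)$. The actual successor is $x^+-A\nu_t$. Taking expectations and telescoping,
$$R_T(\eta)=U(\eta)-\rho^{2T}\,\mathbb EV_\eta(x_T,x_{T-1}),\tag{7}$$
where, using the noise of this run,
$$U(\eta')=\mathbb EV_{\eta'}(x_0,x_0)+\sum_{t<T}\rho^{2t+2}\,\mathbb EV_{\eta'}(A(\eta')\nu_t,0).$$

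**Step 3: convexity.** Define
$$\mathcal F_z(\eta')=\mathbb E\big[u_z^\top D_z(\eta')^{-1}u_z-k_z\|\bar\nu_z\|^2\big].$$
Cross terms between $x_0,\nu_0,\nu_1,\dots$ vanish, and $k_z^2D_z^{-1}-k_zI=\rho^2AD_z^{-1}A-zA$. With all matrices evaluated at $\eta'$, we get
$$\mathcal F_z(\eta')=(1-\beta z)^2\,\mathbb Ex_0^\top D_z^{-1}x_0+\sum_{t<T}\rho^{2t}\,\mathbb E\,\nu_t^\top(\rho^2AD_z^{-1}A-zA)\nu_t.\tag{8}$$
The terms $zA$ cancel in the sum over $z$, so $4qU=\sum_z\mathcal F_z$.

For $D\succ0$ we have $u^\top D^{-1}u=\max_y(2u^\top y-y^\top Dy)$. Thus $\mathcal F_z$ is convex on $\mathcal S$, and there it dominates the affine function
$$\mathcal E_z(\eta')=\mathbb E\big[2u_z^\top y_z-y_z^\top D_z(\eta')y_z-k_z\|\bar\nu_z\|^2\big].$$

**Step 4: the finite-run inequality.** By (6),
$$2u_z^\top y_z-y_z^\top D_z(\eta)y_z=u_z^\top D_z(\eta)^{-1}u_z-r_z^\top D_z(\eta)^{-1}r_z.$$
Sum over $z$ and use (7) to obtain
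$$\sum_z\mathcal E_z(\eta)=4q\,R_T(\eta).\tag{9}$$
The run does not depend on $\rho$, and both sides of (9) are polynomials in $\rho$. The matrices $D_{\pm\rho}(\eta)$ are singular for only finitely many $\rho$. So (9) holds without the invertibility assumption.

By (5), $\sum_z[\mathcal E_z(\eta)-\mathcal E_z(\eta')]=4\rho\langle\eta'-\eta,Z_T\rangle$. Therefore
$$R_T(\eta)\le U(\eta')+\frac\rho q\langle\eta'-\eta,Z_T\rangle\qquad\text{for all }\eta'\in\mathcal S.\tag{10}$$

**Step 5: the infinite horizon.** Now let the noise covariance be $N$. On $\mathcal S$ we have $V_\eta\ge0$, so $U$ increases with $T$ to a finite convex limit $U_\infty$. This limit depends only on second moments, hence not on the rates of the run.

For $\eta\in\mathcal S$, (7) gives $R(\eta)\le U_\infty(\eta)<\infty$. Thus $\rho^{2T}\mathbb E\|x_T\|^2\to0$, and (7) gives $R=U_\infty$. This proves (a). Since $U\le R$ on $\mathcal S$, (10) proves (c).

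Also $r_z\to0$ and $u_z$ converges in $L^2$, so $y_z\to D_z^{-1}u_z$ by (6). At $T=\infty$, differentiation gives $\partial_i\mathcal F_z=-z\,\mathbb Ey_z^\top A_iy_z$. Together with (5), this proves (2).

Finally, $\mathcal S$ is relatively open in the nonnegative orthant. So alignment is exactly the first-order optimality condition for the convex function $R$. ∎

### A.2 Proof of Corollary 2

Take $F=H^{1/2}$. At batch size $b$, the conditional gradient covariance is
$$\Sigma_0+\tfrac1b\operatorname{Cov}\big(X^\top X(w-w^*)\big),\qquad \Sigma_0=\tfrac1b\,\mathbb EX^\top\varepsilon\varepsilon^\top X\succeq\tfrac{\varsigma^2}bH.$$
It lies between $\Sigma_0$ and $(1+2\kappa_XL(w)/\varsigma^2)\Sigma_0$. For the run at $\eta$, the discounted sum of the covariances is therefore at most $(\tau+2\kappa_XR(\eta)/\varsigma^2)\Sigma_0$. For the run at $\eta'$, it is at least $\tau\Sigma_0$.

Both losses are finite, so we may let $T\to\infty$ in (6), (7) and (10). The noise term of $U(\eta')$ is linear and monotone in the discounted covariance. By (7), $U(\eta')$ equals $R(\eta')$ when computed with the noise of the run at $\eta'$. Alignment gives $\langle\eta'-\eta,Z_\infty\rangle\le0$. So (10) yields
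$$R(\eta)\le\Big(1+\frac{2\kappa_XR(\eta)}{\tau\varsigma^2}\Big)R(\eta').$$
Rearranging proves the claim. ∎

### A.3 Proof of Theorem 3

Here $q=1$. For a tested point $\eta$, write $a=\rho\langle\eta,S^+\rangle$, $b=\rho\langle\eta,S^-\rangle$ and $\mathcal E=\mathcal E_{-\rho}(\eta)$.

**Step 1: $a\le8R_T+2\mathcal E$.** Diagonalize $A(\eta)$. Cross terms between inputs vanish, so it suffices to treat one eigenvalue $\lambda\ge0$ and one unit input. Put $p=\rho(1-\lambda)<1$, and note that $\rho\lambda\le1-p$.

For a unit initial residual observed for $n$ steps, let $Q=\sum_{j<n}p^{2j}$. The three quantities are
$$R_n=\tfrac12Q,\qquad \mathcal E_n=(1-p)Q,\qquad a_n=\rho\lambda\Big(\sum_{j<n}p^j\Big)^2.$$
If $p\ge0$, then $a_n\le\sum_{j<n}p^j\le2Q$. If $p<0$, the sum alternates with monotone magnitudes, so its square is at most $Q$ and $a_n\le\mathcal E_n$. In both cases $a_n\le4R_n+\mathcal E_n$.

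Now take a unit noise input followed by $n$ further steps, and drop the common discount factor. Direct substitution gives
$$R=(\rho\lambda)^2R_n,\qquad \mathcal E=\rho\lambda+(\rho\lambda)^2\mathcal E_n,\qquad a\le2\rho\lambda+2(\rho\lambda)^2a_n.$$
The claim follows.

**Step 2: accuracy of the estimates.** By independence, every linear functional $\ell$ of $(x_0,\nu_0,\dots)$ satisfies $\mathbb E\ell^4\le C\kappa(\mathbb E\ell^2)^2$. Each estimated quantity is the mean of a sum $W$ of squares of such functionals. Minkowski's inequality gives $\mathbb EW^2\le C\kappa(\mathbb EW)^2$.

By Chebyshev's inequality, an average of $C\kappa/\epsilon^2$ copies of $W$ is within a factor $\theta$ of $\mathbb EW$ with probability at least $3/4$. Take the median of $C\log(hK/\delta)$ such averages and apply a union bound. With probability at least $1-\delta$, all estimates in all rounds are within a factor $\theta$. We work on this event. In the deterministic case, one run gives the exact values.

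**Step 3: discarded points are not much better.** Put
$$\gamma=\theta^8-1=c\epsilon,\qquad \sigma(\eta)=\tau\operatorname{tr}(A(\eta)N),\qquad \tilde R=(1+\gamma)R+\tfrac\gamma4\sigma.$$
Let $\eta^*\in\mathcal S$, and suppose that $\theta^{-2}\eta^*$ is discarded when $\eta$ is tested. Write $a^*=\rho\langle\eta^*,S^+\rangle$ and $b^*=\rho\langle\eta^*,S^-\rangle$. The discarding rule gives
$$\theta^{-3}a^*-\theta a\le\theta^5(b^*-b).$$
Multiply by $\theta^3$ and use $\theta^4-1\le\gamma/2$:
$$(a^*-a)-(b^*-b)\le\tfrac\gamma2a+\gamma(b^*-b).\tag{11}$$

By (8), $\mathcal F_\rho(\eta^*)\ge-\sigma(\eta^*)$. Hence
$$\mathcal E+b^*-b=\mathcal E_{-\rho}(\eta^*)\le\mathcal F_{-\rho}(\eta^*)\le4R(\eta^*)+\sigma(\eta^*).$$
Insert this and Step 1 into (11). The terms in $\mathcal E$ cancel, and the right side is at most $\gamma[4R_T(\eta)+4R(\eta^*)+\sigma(\eta^*)]$. By (3), the left side is at least $4R_T(\eta)-4R(\eta^*)$. Thus
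$$(1-\gamma)R_T(\eta)\le\tilde R(\eta^*).\tag{12}$$

**Step 4: volume.** On the cube $\mathcal C=[0,\bar\eta/\Lambda]^h$ we have $A\preceq I$ and $\operatorname{tr}(AN)\le L_0$. So $\mathbb EL(w_t)\le L_0+\frac12\operatorname{tr}(AN)$, and $\tilde R\le4\tau L_0$ there.

Fix a competitor $\eta^\circ\in\mathcal S\cap[0,\bar\eta]^h$. Let $\omega=\gamma/(4\tau)$ and $\mathcal U=(1-\omega)\eta^\circ+\omega\,\mathcal C$. By convexity and $L_0\le R(\eta^\circ)$,
$$\tilde R\le\tilde R(\eta^\circ)+\gamma R(\eta^\circ)\quad\text{on }\mathcal U.$$
The set $\theta^{-2}\mathcal U$ occupies a fraction $(\omega/(\theta^2\Lambda))^h$ of the initial cube. A cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume [20]. So some point of $\theta^{-2}\mathcal U$ is discarded within $K$ rounds.

Apply (12) in that round. The final selection loses at most a factor $\theta^2$, so
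$$R_T(\hat\eta)\le\frac{\theta^2}{1-\gamma}\Big[(1+2\gamma)R(\eta^\circ)+\tfrac\gamma4\sigma(\eta^\circ)\Big].$$
A small enough $c$ gives the theorem. ∎

### A.4 Proof of Theorem 4

**The steady state.** Let $M=I-A$ and $V_\eta(x)=\frac14x^\top[A^{-1}+(2I-A)^{-1}]x$. Then $V_\eta(x)=\frac12\|x\|^2+V_\eta(Mx)$. It follows that $\mathcal R(\eta)=\mathbb EV_\eta(\zeta)+\mathbb EV_\eta(A\nu)$ and that, within an epoch,
$$\mathbb E[V_\eta(x_{t+1})\mid\text{past}]=V_\eta(x_t)-\tfrac12\|x_t\|^2+\mathcal R(\eta).\tag{13}$$
Explicitly,
$$4\mathcal R=\mathbb E\big[\zeta^\top A^{-1}\zeta+\zeta^\top(2I-A)^{-1}\zeta+4\nu^\top(2I-A)^{-1}\nu-2\|\nu\|^2\big].\tag{14}$$
This is convex on $\mathcal K$.

**Moments.** We have $\|x_{t+1}\|\le(1-1/\tau_0)\|x_t\|+2\|\nu_t\|+\|\zeta_t\|$, so $(\mathbb E\|x_t\|^4)^{1/4}\le3\tau_0\sqrt B$. Also $\|\bar\eta_iA_i\|\le2$. Therefore
$$(\mathbb E\|d\|^2)^{1/2}\le C\sqrt h\,n^2\tau_0^2B.\tag{15}$$

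**Bias.** Condition on the start of an epoch, with residual $x$. The statistic $\hat Z^{(i)}$ equals $\frac14(y_+^\top A_iy_+-y_-^\top A_iy_-)$, where $y_\pm=\sum_t(\pm1)^t(x_t+\nu_t)$.

Up to sign, inputs $\zeta$ and $\nu$ followed by $j$ further steps contribute to $y_\pm$ the vectors
$$\sum_{l<j}(\pm M)^l\zeta\qquad\text{and}\qquad \nu\mp\sum_{l<j}(\pm M)^lA\nu.$$
For $y_+$, their limits as $j\to\infty$ are $A^{-1}\zeta$ and $0$. For $y_-$, they are $(2I-A)^{-1}\zeta$ and $2(2I-A)^{-1}\nu$. The coefficient matrices have norm $O(\tau_0)$ and are within $O(\tau_0e^{-j/\tau_0})$ of their limits.

Compare with the derivative of (14). The expected contribution $\phi_{ij}$ of this pair of inputs to $\bar\eta_i\hat Z^{(i)}$ satisfies
$$\phi_{ij}=-\partial\mathcal R/\partial\mu_i+O(\tau_0^2Be^{-j/\tau_0}).$$
Subtracting the statistic at length $n$ from that at length $2n$ leaves $\sum_{j=n}^{2n-1}\phi_{ij}$. The contribution of $x$ changes by $O(\tau_0^2e^{-n/\tau_0}\|x\|^2)$. Since $e^{-n/\tau_0}\le1/T$,
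$$\mathbb E[d_i\mid\text{past}]=-n\,\frac{\partial\mathcal R}{\partial\mu_i}+O\Big(\frac{\tau_0^2(nB+\|x\|^2)}T\Big).\tag{16}$$

**Regret.** Index epochs by superscripts, and let $\mu^*$ be optimal. Projection does not increase the distance to $\mu^*$, and the feasible set has diameter at most $\sqrt h$. Hence
$$\sum_{k=1}^K\langle d^k,\mu^*-\mu^k\rangle\le\frac h{2\alpha}+\frac\alpha2\sum_{k=1}^K\|d^k\|^2.$$
Combining this with convexity, (15) and (16),
$$n\sum_k\mathbb E\big[\mathcal R(\eta^k)-\min_{\mathcal K}\mathcal R\big]\le Chn^2\tau_0^2B\sqrt K+Ch\tau_0^4B\log T.$$

Now sum (13) over $K$ full epochs. The expected total loss is at most $2n\sum_k\mathbb E\mathcal R(\eta^k)$, plus an initial term of at most $\tau_0B$, plus the changes of $V_\eta$ between epochs. By the resolvent identity, each change is at most
$$\tfrac12\tau_0^2\,\|A(\eta^{k+1})-A(\eta^k)\|\,\|x\|^2\le\tau_0^2\sqrt h\,\alpha\|d^k\|\,\|x\|^2.$$
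Its expectation is at most $Ch\tau_0^4B/\sqrt K$ by Cauchy–Schwarz. Completing the last epoch adds at most $2n\min\mathcal R\le Cn\tau_0B$ to the benchmark. Adding these terms proves the bound. ∎

### A.5 Proof of Theorem 5

Any positive semidefinite matrices $A_i$ arise from an instance, by factoring $A_i=F_iF_i^\top$. If $\sum_iA_i\succ0$, any initial residual $x_0$ is possible. Without noise, $x_t=(I-A(\eta))^tx_0$.

**(a)** For $s\in(0,1)$, the sum $\sum_{t\ge1}s^{t-1}\mathbb EL(w_t)$ equals $(R-\mathbb EL(w_0))/s$ with $\rho^2=s$, and is convex by Theorem 1. For $s=0$ it is $\mathbb EL(w_1)$, a convex quadratic. Integrating against $\pi$ proves sufficiency.

For necessity, take symmetric matrices $M_1,M_2$ of norm less than one, and let $A_i=I-M_i$. On the segment $\eta=(s,1-s)$, the noiseless objective is
$$\tfrac12\,x_0^\top f\big(sM_1+(1-s)M_2\big)\,x_0,\qquad f(u)=\sum_{t\ge1}p_tu^{2t}.$$
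So $f$ is operator convex on $(-1,1)$, since Hermitian matrices embed in real symmetric ones. By [21, Theorem V.4.6], every such function has the form
$$f(u)=f(0)+f'(0)u+\int_{[-1,1]}\frac{u^2}{1-\lambda u}\,d\pi'(\lambda)$$
for a finite positive measure $\pi'$. Comparing coefficients gives $p_t=\int\lambda^{2t-2}d\pi'$. Let $\pi$ be the image of $\pi'$ under $\lambda\mapsto\lambda^2$. It has no atom at $1$ because $p_t\to0$.

**(b)** We reduce from positive one-in-three satisfiability, which is NP-complete [22]. Given triples among $n$ Boolean variables, it asks whether some assignment makes exactly one variable true in each triple. For a small $\varepsilon>0$, let
$$M_1=\begin{pmatrix}0&\varepsilon&0\\\varepsilon&0&0\\0&0&\frac12\end{pmatrix},\qquad M_0=\begin{pmatrix}0&0&\varepsilon\\0&\frac12&0\\\varepsilon&0&0\end{pmatrix},\qquad M_s=sM_1+(1-s)M_0.$$
Below, the superscript $T$ is a power. For $s\in\{0,1\}$ we have $\|M_s^Te_1\|=\varepsilon^T$. For $s\in[0,1]$, all entries are nonnegative. Keep only the path that moves to coordinate 2 (if $s\le\frac12$) or 3 (otherwise) and stays there. This gives
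$$\|M_s^Te_1\|\ge4^{1-T}\varepsilon\min(s,1-s).\tag{17}$$

Give variable $j$ two modules with rates $\eta_j,\eta_j'$, so that $h=2n$. Let $I-A(\eta)$ be block diagonal, with these blocks:

| For each | Block | Initial residual |
|---|---|---|
| variable $j$ | $1-\eta_j-\eta_j'$ | $\varepsilon^{-2T}$ |
| variable $j$ | $I-\eta_j(I-M_1)-\eta_j'(I-M_0)$ | $e_1$ |
| triple $\{j,k,l\}$ | $1-\eta_j-\eta_k-\eta_l$ | $1$ |

Each $A_i$ is positive semidefinite and their sum is positive definite. A satisfying assignment, with $\eta_j'=1-\eta_j$, gives $\|x_T\|^2=n\varepsilon^{2T}\le n\varepsilon^4$.

Conversely, suppose that $\|x_T\|\le c_T\varepsilon$, where $c_T$ and $\varepsilon$ are small in terms of $T$. The first blocks force $|1-\eta_j-\eta_j'|\le\varepsilon^2$. Each second block is then within $O(\varepsilon^2)$ of $M_s$, where $s=\min(\eta_j,1)$. By (17), every $\eta_j$ is within $1/10$ of $0$ or $1$. The third blocks force each triple's sum to be within $1/10$ of $1$. Rounding gives a satisfying assignment.

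The two cases differ by a factor of at least $c_T^2/(n\varepsilon^2)$. This exceeds $2^h$ when $\varepsilon$ is a small constant times $2^{-h}$. Rational factors $F_i$ can be computed in polynomial time: take an $LDL^\top$ decomposition, and use binary expansions to write each pivot as a short sum of rational squares. ∎

### A.6 Proof of Proposition 6

The steady-state second moment of the residual solves $X=(I-A)X(I-A)+sA^2$, so $X=sA(2I-A)^{-1}$. Therefore
$$\mathbb E\langle G_1^{(i)},G_2^{(i)}\rangle=\operatorname{tr}(A_iX),\qquad \mathbb E\|G_1^{(i)}\|^2=\operatorname{tr}(A_iX)+2s\operatorname{tr}A_i.$$
Substituting $A(2I-A)^{-1}=2(2I-A)^{-1}-I$ gives (4).

For the second claim, take $F=I$, modules of dimensions $1$ and $m$, $x_0=e_1$ and $s=1/\tau$. The rates $(1,0)$ have $R\le1$. By (4), $1/\Phi^{(i)}=\frac12+\frac1{2-\eta_i}$.

Suppose that, for arbitrarily large $m$, some rates with $\eta_1^2\Phi^{(1)}=\eta_2^2\Phi^{(2)}$ have $R\le\tau/3$. The first step gives $R\ge\frac12\rho^2ms\eta_2^2$, so $\eta_2\to0$. Then $\eta_1^2\Phi^{(1)}\to0$, which forces $|1-\eta_1|\to1$. The first module alone now gives $\liminf R\ge\tau/2$, a contradiction. ∎
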